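# AN UPPER BOUND THEOREM FOR APPROXIMATE CONVERSION AND OPTIMAL SCALING OF POLYTOPES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

Fix the dimension $n$ and a real number $j>0$. We prove that a polytope given by $m$ half-spaces can be approximated, with relative error $\varepsilon=m^{-2/j}$, by the convex hull of $m^{n/(j+1)+o(1)}$ points. The same holds with points and half-spaces exchanged. The exponent is best possible whenever $j$ is an integer and $j+1$ divides $n$. It joins McMullen's upper bound theorem ($j=1$, $n$ even) to the Dudley–Bronshteyn–Ivanov bound ($j=n-1$). As a consequence, the three hard containment problems of Eaves and Freund can be solved to relative error $\varepsilon$, for bounded solid cells, by a randomized algorithm using an expected $m^{n/(j+1)+1+o(1)}$ real-number operations.

*Key words:* Upper Bound Theorem, Polytope Approximation, Vertex Enumeration, Optimal Scaling, Containment, Random Perturbation.

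## 1. Introduction

In this paper a cell is a compact convex subset of $\mathbb R^n$ with nonempty interior, given in one of the three ways considered by Eaves and Freund [10]. An H-cell is a finite intersection of half-spaces, a W-cell is the convex hull of finitely many points, and a B-cell is a ball. The *size* of an H- or W-cell is the number of its half-spaces or points. The dimension $n\ge2$ is fixed. We study two problems.

**Approximate conversion problem (ACP).** Given an H-cell or a W-cell $\mathcal Z$ and $\varepsilon>0$, find a cell $\mathcal Z'$ of the other kind, of small size, such that
$$(1-\varepsilon)\mathcal Z+t\ \subseteq\ \mathcal Z'\ \subseteq\ \mathcal Z\qquad\text{for some } t.$$

**Optimal containment problem (OCP).** Given cells $\mathcal X$ and $\mathcal Y$, find
$$s^*=\min\{s>0\mid \mathcal X\subseteq s\mathcal Y+t\text{ for some }t\}.$$

Eaves and Freund reduce OCP to a linear or convex quadratic program unless $(\mathcal X,\mathcal Y)$ is of kind (H, W), (H, B) or (B, W). In those three cases they saw no way to avoid converting a polyhedron. Freund and Orlin [12] then proved that testing containment is coNP-hard in all three when $n$ is part of the input. We ask how much conversion is needed if a relative error $\varepsilon$ is allowed.

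Two answers are classical. The exact conversion of a cell of size $m$ has size $O(m^{\lfloor n/2\rfloor})$, by McMullen [16]. Any convex body has an approximation of size $O(\varepsilon^{-(n-1)/2})$, by Dudley [9] and Bronshteyn and Ivanov [6]. The first bound ignores $\varepsilon$ and the second ignores $m$. Using both parameters changes the coefficient of $n$ in the exponent.

**Theorem 1.1.** *For $n\ge2$ and $\eta>0$ there are constants $C=C(n,\eta)$ and $c=c(n)>0$ with the following properties. Let $m>n$ and $0<\varepsilon<1/2$. Define the real number $j$ by $m=\varepsilon^{-j/2}$, and put*
$$N=C\,\varepsilon^{-\eta}(\ln 2m)^C\,m^{n/(j+1)} .$$

(i) (Conversion) *For every H- or W-cell of size at most $m$, ACP has a solution of size at most $N$. A randomized algorithm finds one in $O(mN)$ expected operations.*

(ii) (Sharpness) *For each integer $p$ with $1\le p\le n-1$, there are an H-cell and a W-cell of size at most $m$ for which every solution of ACP has size at least*
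$$c\,\min\{m,\varepsilon^{-p/2}\}^{\lfloor n/(p+1)\rfloor}.$$
*In particular, the exponent $n/(j+1)$ cannot be lowered when $j$ is an integer and $j+1$ divides $n$.*

(iii) (Containment) *In cases* (H, W), (H, B) *and* (B, W) *of OCP, with cells of size at most $m$, a feasible pair $(s,t)$ with $s\le s^*/(1-\varepsilon)$ can be found in $O(mN)$ expected operations.*

An operation is a real arithmetic operation, a comparison, a square root, or the sampling of an exponential random variable. The table compares the three size bounds as powers of $m$, omitting $o(1)$.

| Error $\varepsilon$ | Exact conversion | Arbitrary convex body | Theorem 1.1 |
|---|---|---|---|
| $m^{-2}$ | $\lfloor n/2\rfloor$ | $n-1$ | $n/2$ |
| $m^{-1}$ | $\lfloor n/2\rfloor$ | $(n-1)/2$ | $n/3$ |
| $m^{-2/3}$ | $\lfloor n/2\rfloor$ | $(n-1)/3$ | $n/4$ |
| $m^{-2/(n-1)}$ | $\lfloor n/2\rfloor$ | $1$ | $1$ |

The new exponent is below both classical ones exactly when $n/\lfloor n/2\rfloor-1<j<n-1$. This range is nonempty for every $n\ge4$. We know of no earlier bound for arbitrary cells that improves on both by a power of $m$.

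The algorithm moves each half-space inward by a small random amount and lists the vertices of the resulting cell. The work lies in bounding their number.

The closest earlier result known to us is that of Amenta, Attali and Devillers [1]. They bound the Delaunay triangulation of $m$ points spread nearly uniformly over a $j$-dimensional polyhedron in $\mathbb R^{n-1}$, and their exponent is $n/(j+1)$ when $j+1$ divides $n$. In Theorem 1.1 the data have no structure, and $j$ only records the ratio of two logarithms. Arya, Arya, da Fonseca and Mount [2] extend the bound $O(\varepsilon^{-(n-1)/2})$ to the total number of faces. Their argument pairs volumes in a body with volumes in its polar, an idea that we also use. Exponential perturbation of the right-hand side was used by Kelner and Spielman [14] to bound planar shadows. For convex hulls of randomly perturbed points, see [8].

## 2. Preliminaries

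A convex body is a compact convex set with nonempty interior. We write $\operatorname{vol}$ for volume and $K^\circ$ for the polar of $K$. The letter $C$ denotes constants depending only on $n$ and $\eta$. We use Minkowski's inequality: if $z$ is the centroid of a convex body $K$, and $\varphi$ is affine and nonnegative on $K$, then
$$\max_K\varphi\le(n+1)\varphi(z).\tag{1}$$
We also use the Blaschke–Santaló inequality in the form $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le C$ for $K=-K$.

Let
$$P=\{x\mid f_g(x)\ge0,\ g=1,\dots,m\},\qquad f_g(x)=b_g-a_g\cdot x,$$
be an H-cell. We call the indices $g$ constraints, and we call $P$ *normalized* if every $f_g\le1$ on $P$.

Put $L=\ln2m$. For $0<\varepsilon<1$, let $\xi_1,\dots,\xi_m$ be independent exponential variables of rate $L/\varepsilon$, each conditioned to be at most $\varepsilon$. The *perturbed cell* is
$$P_\xi=\{x\mid f_g(x)\ge\xi_g,\ g=1,\dots,m\}.$$
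It may be empty. Almost surely no point satisfies $n+1$ of the equations $f_g(x)=\xi_g$. Each vertex of $P_\xi$ then has exactly $n$ tight constraints, which form its *basis*.

**Lemma 2.1** (Vertices and volume). *Let $K\subseteq P$ be a convex body, $X\subseteq P$ a Borel set, and $w_1,\dots,w_n>0$, none of them depending on $\xi$. Let $V$ be the set of vertices of $P_\xi$ in $X$ whose basis can be ordered $g_1,\dots,g_n$ so that $f_{g_i}\le w_i$ on $K$ for each $i$. Then*
$$\mathbb E|V|\le C\Big(\frac L\varepsilon\Big)^{n/2}\Big(w_1\cdots w_n\,\frac{\operatorname{vol}X}{\operatorname{vol}K}\Big)^{1/2}.$$

*Proof.* For a set $I$ of $n$ constraints put $\Delta_I=|\det(a_g)_{g\in I}|$. For a vertex $x$ with basis $I$, write $\Delta_x=\Delta_I$.

To $x\in V$ attach the simplex with vertices $0,a_{g_1}/w_1,\dots,a_{g_n}/w_n$. It lies in the normal cone of $P_\xi$ at $x$, so these simplices have disjoint interiors. Since $0\le f_{g_i}\le w_i$ on $K$, they all lie in $(K-K)^\circ$, whose volume is at most $C/\operatorname{vol}K$. Hence
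$$\sum_{x\in V}\Delta_x\le C\,\frac{w_1\cdots w_n}{\operatorname{vol}K}.\tag{2}$$

Next put $\mu=L/\varepsilon$ and $z_g(x)=e^{-\mu f_g(x)}$, so that $0<z_g\le1$ on $P$. For the moment let the $\xi_g$ be unconditioned exponentials. If $\Delta_I\ne0$, the map $x\mapsto(f_g(x))_{g\in I}$ has Jacobian $\Delta_I$. The probability that $I$ is the basis of a vertex in $X$ is therefore
$$\Delta_I\,\mu^n\int_X\ \prod_{g\in I}z_g(x)\prod_{g\notin I}(1-z_g(x))\,dx.$$
The integrands sum to at most $1$ over all $I$, since their sum is the probability that exactly $n$ of $m$ independent events occur. The event that all $\xi_g\le\varepsilon$ has probability at least $1-me^{-L}=1/2$. Conditioning on it gives
$$\mathbb E\sum_{x\in V}\frac1{\Delta_x}\le2\mu^n\operatorname{vol}X.\tag{3}$$
By Cauchy–Schwarz, $|V|^2\le\sum\Delta_x\cdot\sum\Delta_x^{-1}$. Now apply (2), (3) and $(\mathbb E|V|)^2\le\mathbb E|V|^2$. ∎

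The next lemma iterates the cap covering argument of Ewald, Larman and Rogers [11] and Bárány and Larman [5].

**Lemma 2.2** (Nested caps). *There is a constant $c_0=c_0(n)\ge1$ with the following property. Let $K_0$ be a convex body and let $\delta_1,\dots,\delta_r>0$. Let $X$ be the set of points $x$ for which there are convex bodies $K_0\supseteq K_1\supseteq\dots\supseteq K_r\ni x$ and affine functions $\varphi_1,\dots,\varphi_r$, nonnegative on $K_0$, with*
$$\max_{K_i}\varphi_i<\delta_i\max_{K_{i-1}}\varphi_i,\qquad i=1,\dots,r.$$
*Then $X$ has outer measure at most $c_0^r\,\delta_1\cdots\delta_r\operatorname{vol}K_0$.*

*Proof.* We use induction on $r$, the case $r=0$ being trivial. For $z$ interior to $K_0$, the Macbeath region
$$M(z,\rho)=z+\rho\big((K_0-z)\cap(z-K_0)\big)$$
is the set of $y$ such that $|\varphi(y)-\varphi(z)|\le\rho\,\varphi(z)$ for every affine $\varphi$ nonnegative on $K_0$.

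Among the centroids of all bodies that occur as $K_1$, choose a maximal family $\{z_\alpha\}$ for which the sets $M(z_\alpha,1/2)$ are disjoint. These sets have positive volume, so the family is countable. Put
$$K'_\alpha=K_0\cap M(z_\alpha,3n+2).$$

Every $K_1$ lies in some $K'_\alpha$. Indeed, if $z$ is its centroid, then $M(z,1/2)$ meets some $M(z_\alpha,1/2)$. Thus $\varphi(z)\le3\varphi(z_\alpha)$ for every affine $\varphi$ nonnegative on $K_0$. By (1), $0\le\varphi\le3(n+1)\varphi(z_\alpha)$ on $K_1$, which proves the claim.

Let $o$ be the centroid of $K_0$ and let $\theta=2(n+1)\delta_1$. By (1), the function $\varphi_1$ belonging to $z_\alpha$ is less than $\theta\varphi_1(o)$ on $M(z_\alpha,1/2)$. If $\theta<1$, it is at least $\theta\varphi_1(o)$ on $\theta o+(1-\theta)K_0$. The disjoint sets $M(z_\alpha,1/2)\subseteq K_0$ then avoid this smaller copy of $K_0$, so their total volume is at most $n\theta\operatorname{vol}K_0$. The same bound is trivial if $\theta\ge1$. Consequently
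$$\sum_\alpha\operatorname{vol}K'_\alpha\le c_0\,\delta_1\operatorname{vol}K_0,\qquad c_0=2n(n+1)(6n+4)^n.$$

If $K_1\subseteq K'_\alpha$, then the sequence $K'_\alpha\supseteq K_2\supseteq\dots\supseteq K_r$ satisfies the hypothesis with $\delta_2,\dots,\delta_r$. Apply the induction hypothesis in each $K'_\alpha$ and add. ∎

Finally, call a point $o$ of a cell $\mathcal Z$ *central* if $\mathcal Z-o\subseteq-\kappa(\mathcal Z-o)$. For a suitable $\kappa=\kappa(n)$, a central point is found by the following standard construction.

Take $v_0\in\mathcal Z$. For $i=1,\dots,n$, choose a nonzero linear function $\psi_i$ vanishing on $v_1-v_0,\dots,v_{i-1}-v_0$, and let $v_i$ maximize $|\psi_i(x-v_0)|$ over $\mathcal Z$. If $v_0+\sum y_i(v_i-v_0)\in\mathcal Z$, then $|y_i|\le1+\sum_{l>i}|y_l|$, so $|y_i|\le2^{n-i}$. In the coordinates $y$, the cell thus lies between the standard simplex and a fixed cube, and the centroid of that simplex is central. Linear programming takes linear time in fixed dimension [17], so the construction takes $O(m)$ operations for a cell of size $m$.

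## 3. The approximate conversion problem (ACP)

Our main estimate concerns the perturbed cell.

**Theorem 3.1** (Vertices of a perturbed cell). *Let $P$ be a normalized H-cell of size $m$, and let $0<\varepsilon<1$, $\eta>0$ and $0\le\lambda\le1$. The expected number of vertices of $P_\xi$ is at most*
$$C\,L^C\varepsilon^{-\eta}\;m^{n\lambda^2}\,\varepsilon^{-n(1-\lambda)^2/2},$$
*where $C=C(n,\eta)$.*

We locate a vertex by cutting $P$ down to successively thinner caps. Each cut has a price, namely the number of caps from which it was chosen. It also has a benefit, since by Lemma 2.2 the points that admit it occupy little volume. We make the cheap cuts first. Stopping at different moments gives different bounds, and in their geometric mean the prices and benefits cancel.

*Proof.* Put
$$J=\lceil n/\eta\rceil,\qquad T=J^3,\qquad q=\varepsilon^{-1/(2T)},\qquad \sigma_k=\frac k{J+1-k}\quad(k=0,\dots,J).$$
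If $q<2c_0$, then $1/\varepsilon\le C$, and the theorem follows from Lemma 2.1 with $K=X=P$ and all $w_i=1$. So assume $q\ge2c_0$.

*Step 1: The descent of a point.* The *level* of a constraint $g$ on a nonempty set $K\subseteq P$ is the largest $\ell\in\{0,\dots,T\}$ such that $f_g\le q^{-2\ell}$ on $K$. Levels do not decrease when $K$ shrinks.

A *chain* is a sequence of convex bodies $P=K_0\supseteq\dots\supseteq K_r$. It partitions the constraints into *classes*: two constraints are in the same class if they have the same level on each $K_i$. The *name* of a class is its sequence of levels, and its *level* is the last term of that sequence. Extending the chain refines the partition.

Let $\mathcal G$ be a class of level $\ell$, and let $\gamma\ge1$ be an integer with $\ell+\gamma+1\le T$. For $x\in P$ put
$$\mathcal G(x,\gamma)=\{g\in\mathcal G\mid f_g(x)\le q^{-2(\ell+\gamma+1)}\}.$$
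Call the pair $(\mathcal G,\gamma)$ *$k$-cheap for $x$* if
$$|\mathcal G(x,\gamma)|\ge q^{-\sigma_k\gamma}|\mathcal G|.$$

As $x$ varies, $\mathcal G(x,\gamma)$ takes at most $(m+1)^n$ values, because it records membership in at most $m$ half-spaces. Draw $\lceil(n+1)Lq^{\sigma_k\gamma}\rceil$ members of $\mathcal G$ independently and uniformly. They miss a given subset of relative size at least $q^{-\sigma_k\gamma}$ with probability at most $(2m)^{-n-1}$. By the union bound there is a set $R\subseteq\mathcal G$ with
$$|R|\le C L\,q^{\sigma_k\gamma}\tag{4}$$
that meets $\mathcal G(x,\gamma)$ whenever $(\mathcal G,\gamma)$ is $k$-cheap for $x$. This is a net in the sense of Haussler and Welzl [13]. Fix one such $R$ for every chain and every $k$, $\mathcal G$ and $\gamma$.

The *descent* of $x\in P$ starts from the chain consisting of $P$ alone and runs through phases $k=1,\dots,J$. In phase $k$, as long as the current chain $K_0\supseteq\dots\supseteq K_r$ has a pair $(\mathcal G,\gamma)$ that is $k$-cheap for $x$, choose one. Choose $g\in R\cap\mathcal G(x,\gamma)$, and append
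$$K_{r+1}=\{y\in K_r\mid f_g(y)\le2q^{-2(\ell+\gamma+1)}\},$$
where $\ell$ is the level of $\mathcal G$. We call this a *cut of gain $\gamma$*. All choices are made by taking the first possibility in a fixed order. The descent does not involve $\xi$, and it depends on $x$ only through the levels of the constraints on $\{x\}$.

Since $\varepsilon=q^{-2T}$ and $P$ is normalized, every set in the chain contains $(1-\varepsilon)x+\varepsilon P$. In particular it is a convex body containing $x$, of volume at least $q^{-2nT}\operatorname{vol}P$.

In a cut we have $\ell<T$, so $\max_{K_r}f_g>q^{-2(\ell+1)}$. Therefore
$$\max_{K_{r+1}}f_g<2q^{-2\gamma}\max_{K_r}f_g.\tag{5}$$
Lemma 2.2 now gives $\operatorname{vol}K_r\le(2c_0q^{-2})^r\operatorname{vol}P\le q^{-r}\operatorname{vol}P$. Hence a descent has at most $2nT$ cuts.

*Step 2: Types.* Let $x$ be a vertex of $P_\xi$ with basis $g_1<\dots<g_n$. Its *type* consists of:

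- the phase, the class name and the gain of each cut in its descent;
- the level of each $g_i$ on each body of its chain.

The number of possible types depends only on $n$ and $J$. It is thus enough to fix one type that occurs for some $\xi$, and to bound the expected number $\nu$ of vertices of that type.

For this type, let $\gamma_k$ be the total gain of phase $k$. Let $\ell_{ik}$ be the level of $g_i$ on the body reached at the end of phase $k$. For $k=0$ that body is $P$.

*Step 3: One bound for each phase.* Fix $k\in\{0,\dots,J\}$. Given the type, the chain up to the end of phase $k$ is determined by the constraints chosen from the sets $R$. By (4), the number of such initial chains is at most
$$CL^{2nT}q^{\sum_{l\le k}\sigma_l\gamma_l}.$$

Fix one of them, and let $K$ be its last body. Let $X$ be the set of points whose descent begins with this chain and whose cuts have the phases, class names and gains prescribed by the type. This is a Borel set independent of $\xi$. Applying Lemma 2.2 to the cuts after phase $k$, and using (5), we get
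$$\operatorname{vol}X\le Cq^{-2\sum_{l>k}\gamma_l}\operatorname{vol}K.$$

Apply Lemma 2.1 with $w_i=q^{-2\ell_{ik}}$, note that $\varepsilon^{-n/2}=q^{nT}$, and sum over the initial chains. The result is
$$\nu\le CL^Cq^{e_k},\qquad e_k=\sum_{l\le k}\sigma_l\gamma_l-\sum_{l>k}\gamma_l+\sum_{i=1}^n(T-\ell_{ik}).\tag{6}$$

In $e_0+\dots+e_J$ the coefficient of $\gamma_l$ is $(J+1-l)\sigma_l-l=0$. Hence
$$\min_ke_k\le\sum_{i=1}^n\frac1{J+1}\sum_{k=0}^J(T-\ell_{ik}).\tag{7}$$

*Step 4: The number of constraints restricts the levels.* Take a vertex $x$ of the given type and fix $i$. Put $\ell_{i,J+1}=T$ and
$$d_k=\ell_{i,k+1}-\ell_{ik}\ge0,\qquad k=0,\dots,J.$$
Then $\sum_k d_k\le T$.

For $1\le k\le J$, let $\mathcal G_k$ be the class of $g_i$ at the end of phase $k$, and let $\mathcal G_{J+1}=\{g_i\}$. These sets decrease with $k$. Every $g\in\mathcal G_{k+1}$ satisfies $f_g(x)\le q^{-2\ell_{i,k+1}}$. For $k<J$ this holds because $x$ lies in every body of its chain. For $k=J$ it holds because $f_{g_i}(x)=\xi_{g_i}\le\varepsilon$.

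If $d_k\ge2$, it follows that $\mathcal G_{k+1}\subseteq\mathcal G_k(x,d_k-1)$. No pair is $k$-cheap for $x$ at the end of phase $k$, so
$$|\mathcal G_{k+1}|\le q^{-\sigma_k(d_k-1)}|\mathcal G_k|.$$
This inequality is trivially true if $d_k\le1$. Multiply over $k=1,\dots,J$, and use $|\mathcal G_1|\le m$, $\sigma_0=0$ and $\sigma_k\le J$. We obtain
$$\sum_{k=0}^J\sigma_kd_k\le\log_qm+J^2.\tag{8}$$

*Step 5: Conclusion.* For every $\sigma\ge0$,
$$\lambda^2\sigma+(1-\lambda)^2-\frac\sigma{1+\sigma}=\frac{(\lambda(1+\sigma)-1)^2}{1+\sigma}\ge0.$$
Also $\sigma_k/(1+\sigma_k)=k/(J+1)$. Together with (8) and $J^2=T/J$, this gives
$$\begin{aligned}
\frac1{J+1}\sum_{k=0}^J(T-\ell_{ik})&=\sum_{k=0}^J\frac{k+1}{J+1}\,d_k\\
&\le\frac T{J+1}+\sum_{k=0}^J\big(\lambda^2\sigma_k+(1-\lambda)^2\big)d_k\\
&\le\lambda^2\log_qm+(1-\lambda)^2T+\frac{2T}J .
\end{aligned}$$
Substitute this in (7) and then in (6). Since $q^T=\varepsilon^{-1/2}$,
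$$\nu\le CL^C\,m^{n\lambda^2}\varepsilon^{-n(1-\lambda)^2/2}\,\varepsilon^{-n/J}.$$
As $n/J\le\eta$, the theorem follows. ∎

We now prove parts (i) and (ii) of Theorem 1.1.

*Conversion from H to W*

Move a central point of $\mathcal Z$ to the origin, and write $\mathcal Z=\{x\mid a_g\cdot x\le1\text{ for all }g\}$. Centrality gives $a_g\cdot x\ge-\kappa$ on $\mathcal Z$. Thus the functions
$$f_g(x)=\frac{1-a_g\cdot x}{1+\kappa}$$
describe $P=\mathcal Z$ as a normalized cell. Perturb it with $\varepsilon/(1+\kappa)$ in place of $\varepsilon$. Then
$$(1-\varepsilon)\mathcal Z\subseteq P_\xi\subseteq\mathcal Z.$$

Apply Theorem 3.1 with $\lambda=1/(j+1)$. Since $\varepsilon^{-1/2}=m^{1/j}$,
$$m^{n\lambda^2}\varepsilon^{-n(1-\lambda)^2/2}=m^{n/(j+1)}.$$
For a suitable $C$, the expected number of vertices of $P_\xi$ is therefore at most $N/2$.

Almost surely $P_\xi$ is nondegenerate. The reverse search method of Avis and Fukuda [4] then lists its vertices in $O(m)$ operations each. By Markov's inequality there are at most $N$ of them with probability at least $1/2$. We repeat the trial until this happens.

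*Conversion from W to H*

Move a central point of $\mathcal Z=\operatorname{conv}\{v_g\}$ to the origin. The origin is then also central for the H-cell $\mathcal Z^\circ=\{u\mid v_g\cdot u\le1\text{ for all }g\}$. The preceding case gives a W-cell $W$ of size at most $N$ with $(1-\varepsilon)\mathcal Z^\circ\subseteq W\subseteq\mathcal Z^\circ$. The H-cell $\mathcal Z'=(1-\varepsilon)W^\circ$ has the same size, and $(1-\varepsilon)\mathcal Z\subseteq\mathcal Z'\subseteq\mathcal Z$. This completes the proof of (i). ∎

*Products give the lower bound*

Fix $p$, and let $r=\lfloor n/(p+1)\rfloor$. Let $\mathbb B$ and $\mathbb S$ be the unit ball and unit sphere of $\mathbb R^{p+1}$. Put $\delta=\max\{\varepsilon,c_1m^{-2/p}\}$, where $c_1=c_1(n)$ is large. If $\delta\ge1/2$, then $m$ is bounded in terms of $n$, and (ii) holds for a simplex once $c$ is small. So assume $\delta<1/2$.

Take a symmetric set $U\subseteq\mathbb S$ of $O(\delta^{-p/2})$ points that comes within $\sqrt\delta$ of every point of $\mathbb S$. Put
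$$D=\{y\mid u\cdot y\le1-\delta\text{ for all }u\in U\},\qquad \mathcal Z=D^r\times[-1,1]^{n-r(p+1)}.$$
Then $(1-\delta)\mathbb B\subseteq D\subseteq\mathbb B$. The H-cell $\mathcal Z$ is symmetric, and its size is at most $m$ by the choice of $c_1$.

Let $\mathcal Z'$ solve ACP for $\mathcal Z$. Comparing support functions in $(1-\varepsilon)\mathcal Z+t\subseteq\mathcal Z$ gives $t\in\varepsilon\mathcal Z$. By symmetry,
$$(1-2\varepsilon)\mathcal Z\subseteq\mathcal Z'\subseteq\mathcal Z.\tag{9}$$

Let $(u_1,\dots,u_r)\in\mathbb S^r$. By (9), one of the points generating $\mathcal Z'$ has its first $r$ blocks $y_1,\dots,y_r\in\mathbb B$ satisfying
$$\sum_i u_i\cdot y_i\ge r(1-2\varepsilon)(1-\delta)\ge r-3r\delta.$$
Hence $\sum_i\|u_i-y_i\|^2\le6r\delta$. So $\mathbb S^r$ is covered by balls of radius $\sqrt{6r\delta}$, one for each generating point. Each such ball contains a fraction $O(\delta^{pr/2})$ of the uniform measure on $\mathbb S^r$. The size of $\mathcal Z'$ is therefore at least a constant times $\delta^{-pr/2}$, which is the bound in (ii).

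For the other direction take the W-cell $\mathcal Z^\circ$. If an H-cell $H$ solves ACP for it, the argument for (9) gives $(1-2\varepsilon)\mathcal Z^\circ\subseteq H\subseteq\mathcal Z^\circ$. Then $(1-2\varepsilon)H^\circ$ is a W-cell of no greater size satisfying (9), and the same bound applies. This proves (ii). ∎

*Other values of $j$*

Taking $p=1$ in (ii) shows that McMullen's bound is the right order for ACP when $j\le1$. Taking $p=n-1$ shows the same for the Dudley–Bronshteyn–Ivanov bound when $j\ge n-1$. For each integer $j$ between these values, the worst-case exponent lies between $\lfloor n/(j+1)\rfloor$ and $n/(j+1)$. For $n\ge4$ and $1<j<n-1$, we have determined it exactly only when $j$ is an integer and $j+1$ divides $n$.

## 4. The optimal containment problem (OCP)

One approximate conversion takes each hard case to a case solved in [10]. The resulting program has $n+1$ variables and $O(N)$ constraints. In fixed dimension, linear programs and smallest enclosing balls can be computed in time linear in the number of constraints or points [17, 18].

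*Case (H, B) reduces to a quadratic program*

Convert $\mathcal X$ to a W-cell $\mathcal X'$ with $(1-\varepsilon)\mathcal X+t_0\subseteq\mathcal X'\subseteq\mathcal X$. The translation $t_0$ is $\varepsilon$ times the central point used in the conversion. Compute the smallest ball $s'\mathcal Y+t'$ containing the points that generate $\mathcal X'$; this is program (Q3) of [10]. Then $s'\le s^*$, and
$$(s,t)=\Big(\frac{s'}{1-\varepsilon},\ \frac{t'-t_0}{1-\varepsilon}\Big)$$
is feasible for the original problem.

*Cases (B, W) and (H, W) reduce to a linear program*

Convert $\mathcal Y$ to an H-cell $\mathcal Y'=\{y\mid u_i\cdot y\le\beta_i\text{ for all }i\}$ with $(1-\varepsilon)\mathcal Y+t_0\subseteq\mathcal Y'\subseteq\mathcal Y$. Compute $h_i=\max_{x\in\mathcal X}u_i\cdot x$. This takes $O(1)$ operations for each $i$ if $\mathcal X$ is a ball, and $O(m)$ if it is an H-cell. Then solve
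$$\begin{array}{ll}\text{minimize}&s\\ \text{subject to}&h_i\le s\beta_i+u_i\cdot t\quad\text{for all }i,\\&s\ge0.\end{array}$$

The optimal $s$ is positive, since $\mathcal X$ has interior and $\mathcal Y'$ is bounded. An optimal pair satisfies $\mathcal X\subseteq s\mathcal Y'+t\subseteq s\mathcal Y+t$. Moreover $s\le s^*/(1-\varepsilon)$, because $\mathcal Y'$ contains a translate of $(1-\varepsilon)\mathcal Y$.

In all three cases the expected work is $O(mN)$. This proves part (iii) of Theorem 1.1. ∎

*Earlier methods*

Take $\varepsilon=1/m$. Exact conversion [7] may produce $\Theta(m^{\lfloor n/2\rfloor})$ constraints. Methods based on nets of directions or on $\varepsilon$-kernels, such as [3], have running-time bounds of order at least $m^{(n-1)/2}$. The bound above is $m^{n/3+1+o(1)}$, which is smaller than both for every $n\ge10$.

Some growth of the exponent with $n$ is to be expected. Knauer, König and Werner [15] show that, unless FPT = W[1], no approximation scheme for case (H, B) runs in time a computable function of $n$ times a polynomial in $1/\varepsilon$ and the input size.

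## 5. Remarks

Theorem 1.1 also limits exact conversion when the vertices keep their distance from the facets that do not contain them.

**Corollary 5.1** (Separated slacks). *Let $P$ be a normalized H-cell of size $m$, and let $0<\varepsilon<1/2$. Suppose that at every vertex of $P$ each $f_g$ is either $0$ or at least $\varepsilon$. Then $P$ has $O(N)$ vertices, with $N$ as in Theorem 1.1.*

*Proof.* Carry out the conversion of Section 3 with error $\varepsilon'=\varepsilon/(3n)$, keeping $\lambda=1/(j+1)$. This gives a W-cell $W$ of size $O(N)$ with $(1-\varepsilon')P+\varepsilon'o\subseteq W\subseteq P$ for some $o\in P$. Write each generating point of $W$, once and for all, as a convex combination of vertices of $P$.

Given a vertex $v$, let $\varphi$ be the sum of $n$ functions $f_g$ that vanish at $v$ and have independent gradients. Then $\varphi\ge\varepsilon$ at every other vertex, and $\varphi\le n$ on $P$. The point $(1-\varepsilon')v+\varepsilon'o$ of $W$ has $\varphi\le\varepsilon/3$, so some generating point does too. That point gives weight at least $2/3$ to $v$. Distinct vertices thus require distinct generating points. ∎

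The cell $P_\xi$ is simple, so it has at most $2^n$ times as many nonempty faces as vertices. Hence any convex body that can be approximated to relative error $\varepsilon$ with $m$ facets can be approximated to relative error $2\varepsilon$ with $O(N)$ faces of all dimensions.

All of these results concern fixed dimension, and the constants grow rapidly with $n$. They do not speed up the exact solution of OCP on arbitrary cells. We do not know whether the factor $\varepsilon^{-\eta}(\ln2m)^C$ can be removed from $N$.
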